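# Worst-case Convex Tails without Extreme Points: An Averaging Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam and Mottet characterized the worst case of a bounded performance measure over convex tail densities. Either it is attained by a density with at most three linear pieces, or it is not attained at all and is approached by such densities whose last piece becomes arbitrarily long and flat. The known arguments depend on general theorems about moment problems. We give a short, self-contained proof in which one explicit averaging identity replaces those theorems. The identity assigns weights to three independent sample points, and it is verified by adding three angles and applying Fubini's theorem. The same proof covers parameters that are known only up to confidence intervals.

## 1. Introduction

Risk calculations often depend on a part of a distribution in which little or nothing has been observed. Lam and Mottet (2017) proposed to bound such quantities under the sole assumption that the density is convex beyond a threshold. The data determine the mass of the tail, its initial height, and a bound on its initial slope. One then maximizes over all convex continuations, which can differ considerably.

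**Example 1.** Let the threshold be $0$. Suppose that, after normalization, the tail has mass $1$, initial height $1$ and initial slope at least $-1$. The densities
$$
(1-x/2)_+,\qquad e^{-x},\qquad \tfrac23(1-x)_++\tfrac1{12}(4-x)_+
$$
all meet these conditions. They give the interval $(2,3)$ probabilities $0$, about $0.086$, and $0.125$.

The main theorem of Lam and Mottet says that densities with three linear pieces always suffice to find the worst case, and it describes what happens when the worst case is not attained. This paper proves that theorem from first principles.

## 2. Approach and Main Contributions

A convex tail is a mixture of triangular functions, and the constraints fix the first two moments of the mixing distribution. This step is classical. The difficulty is to replace the mixing distribution by one on three points, keeping both moments and not lowering the objective.

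We do this by averaging. Draw three independent points from the mixing distribution and weight them by an explicit formula. The weights are non-negative, and after normalization they have the required moments unless all three vanish. On average they reproduce a positive multiple of the original distribution. Some draw is therefore at least as good as the original.

This approach has two benefits.

1. It needs no theory of moment problems. Extreme points, supporting hyperplanes, Carathéodory's theorem and linear programming all drop out, and the reduction involves no induction or approximation.
2. It applies to each feasible density individually. An optimal density, if there is one, immediately yields an optimal density with three pieces.

Section 3 compares the argument with earlier ones and credits its ingredients. Section 4 states and proves the theorem, Section 5 treats estimated parameters, and Section 6 concludes. The Appendix verifies the mixture representation and an example.

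## 3. Related Work

### 3.1. Existing Routes to the Theorem

Lam and Mottet (2017) reach a moment problem through decay estimates and repeated integration by parts. They then invoke the results of Winkler (1988) on extreme points of moment sets, which rest on the integral representation theory of von Weizsäcker and Winkler (1979). The conclusion they draw, their Theorem 3, is an equality of optimal values. The dichotomy also requires that attainment pass to three-point distributions, and Lemma 2 below supplies this. Mottet and Lam (2017) extend the reduction to higher-order shape constraints and appeal to Rogosinski (1958) for finite support.

The shortest earlier route that we know uses the theorem of Richter (1957) and Rogosinski (1958). That theorem gives four atoms matching the mass, the two moments and the objective. A linear programming step then removes one atom. See Henrion et al. (2026, Section 4.2) and Tian and Zeng (2026) for recent versions of this argument for general moment problems. Its main work lies inside the cited theorem, whose standard proof uses supporting hyperplanes, a reduction of dimension and Carathéodory's theorem (see Bayer and Teichmann 2006). The computation in Lemma 2 replaces all of these, together with the removal of the fourth atom.

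### 3.2. Literature behind the Present Method

The representation by triangular functions is the second-order case of Williamson (1956). Popescu (2005) uses such mixtures to derive moment bounds. The moment problem in Lemma 1 is the one obtained by Lam and Mottet, and our closing compactness step is a shortened form of theirs.

The work closest to Lemma 2 is Domansky (2011). He writes a centered distribution in the plane as an explicit mixture of centered distributions on at most three points. Our identity (5) is his decomposition for a distribution on a parabola, and the cancellation of determinants that we use also occurs in his argument. He first establishes an invariant for finitely supported distributions by rotating a ray, with separate terms for boundary configurations, and then appeals to weak density.

Our contribution is to write the mixing weight as a sum of three signed angles, as in the classical formula for a winding number, and to apply the result to convex tails. Each angle involves only two of the three points. The average can therefore be computed directly for an arbitrary distribution, boundary configurations included. We have not seen this proof elsewhere, and we do not assume Domansky's result.

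## 4. Abstract Formulation and Results

### 4.1. Formulation

Fix $a\in\mathbb R$, constants $\eta,\nu,\beta>0$, and a bounded measurable function $h$. The problem is
$$
\begin{array}{ll}
\displaystyle\max_f & J(f)=\displaystyle\int_a^\infty h(x)f(x)\,dx\\[2mm]
\text{subject to} & \displaystyle\int_a^\infty f(x)\,dx=\beta,\qquad f(a)=f(a+)=\eta,\qquad f'_+(a)\ge-\nu,\\[2mm]
& f\text{ is convex and non-negative on }[a,\infty).
\end{array}\tag{1}
$$
Here $f'_+$ is the right derivative. Write $Z^*$ for the supremum. It is finite when (1) is feasible, since $|J(f)|\le\beta\sup|h|$.

Let $\mathcal{PL}_m^+$ consist of the continuous non-negative functions $f$ on $[a,\infty)$ for which there are points $a=y_0\le y_1\le\dots\le y_m<\infty$ with
$$
f(x)=c_j+d_jx\ \text{ on }[y_{j-1},y_j]\quad(1\le j\le m),\qquad f(x)=0\ \text{ for }x>y_m .
$$

### 4.2. Optimality Characterization

**Theorem 1** (Lam and Mottet 2017, Theorem 1). *For bounded measurable $h$, a feasible problem (1) falls into exactly one of the following cases.*

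1. *It has an optimal solution in $\mathcal{PL}_3^+$.*
2. *It has no optimal solution, and there are feasible $f^{(k)}\in\mathcal{PL}_3^+$ with $J(f^{(k)})\to Z^*$ whose last segments satisfy $y_3^{(k)}\nearrow\infty$ and $|d_3^{(k)}|\searrow0$.*

Lam and Mottet write the last condition as $d_3^{(k)}\searrow0$. The slopes are negative, in their construction as in ours, so it is their magnitude that decreases. Proposition 1 below confirms that the condition must be read this way.

### 4.3. Main Mathematical Developments

By translation we take $a=0$.

#### 4.3.1. From Densities to Moments

Set
$$
\mu=\frac\eta\nu,\qquad \sigma=\frac{2\beta}\nu,\qquad H(t)=\int_0^t(t-x)h(x)\,dx .
$$
The function $H$ is continuous, and $|H(t)|\le\frac12t^2\sup|h|$. Let $\mathcal M$ be the set of probability measures on $[0,\infty)$ with first moment $\mu$ and second moment $\sigma$.

**Lemma 1.** *The feasible solutions of (1) are exactly the functions*
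$$
f_P(x)=\nu\,\mathbb E(X-x)_+,\qquad X\sim P\in\mathcal M .
$$
*Moreover, $J(f_P)=\nu\,\mathbb EH(X)$.*

*Proof of Lemma 1.* Take $-f'_+/\nu$ as the survival function of $X$ and apply Fubini's theorem. The Appendix gives the details. ∎

#### 4.3.2. Reduction to Three Points by Averaging

**Lemma 2.** *Let $P\in\mathcal M$, and let $\varphi:[0,\infty)\to\mathbb R$ be $P$-integrable. Then some $Q\in\mathcal M$ with at most three support points satisfies $\int\varphi\,dQ\ge\int\varphi\,dP$.*

*Proof of Lemma 2.* We may assume that $P$ is not concentrated on two or fewer points, since otherwise $Q=P$ works. Put
$$
u(x)=(x-\mu,\;x^2-\sigma),\qquad D(x,y)=\det\big(u(x),u(y)\big).
$$
A probability measure on $[0,\infty)$ belongs to $\mathcal M$ exactly when it gives $u$ mean zero.

Let $\theta(x,y)\in(-\pi,\pi)$ be the signed angle from $u(x)$ to $u(y)$, with the convention that $\theta(x,y)=0$ whenever $D(x,y)=0$. Thus $\theta$ is antisymmetric and has the same sign as $D$. For $x,y,z\ge0$ define
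$$
\begin{aligned}
w(x,y,z)&=\theta(x,y)+\theta(y,z)+\theta(z,x),\\
M_{xyz}&=w(x,y,z)\,\big[D(y,z)\,\delta_x+D(z,x)\,\delta_y+D(x,y)\,\delta_z\big],
\end{aligned}\tag{2}
$$
where $\delta_x$ is the unit mass at $x$.

*Step 1: each non-zero $M_{xyz}$ is a positive multiple of a member of $\mathcal M$.* We have $\int u\,dM_{xyz}=0$ by the identity
$$
D(y,z)\,u(x)+D(z,x)\,u(y)+D(x,y)\,u(z)=0,\tag{3}
$$
which holds for any three vectors in the plane.

It remains to see that $M_{xyz}\ge0$. If the three determinants are all $\ge0$ or all $\le0$, then so is $w$, and the claim follows. Otherwise, after a cyclic relabeling, $D(x,y)D(y,z)<0$. The angles $\theta(y,x)$ and $\theta(y,z)$ then both lie in $(0,\pi)$ or both lie in $(-\pi,0)$. Their difference $\theta(y,x)-\theta(y,z)$ lies in $(-\pi,\pi)$, so it equals $\theta(z,x)$. Hence $w=0$.

*Step 2: the average of these measures is a positive multiple of $P$.* Let $X,Y,Z$ be independent with law $P$, and put $\kappa=\mathbb E[\theta(Y,Z)D(Y,Z)]$. The determinant is bilinear and $u$ has mean zero. So $D(Y,Z)$ has mean zero given $(X,Y)$, and also given $(X,Z)$. Two of the three angles in $w$ therefore contribute nothing to the following expectation:
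$$
\mathbb E\big[w(X,Y,Z)D(Y,Z)\varphi(X)\big]
=\mathbb E\big[\theta(Y,Z)D(Y,Z)\varphi(X)\big]
=\kappa\int\varphi\,dP.\tag{4}
$$
Fubini's theorem applies because each term is bounded in absolute value by the integrable variable $\pi|u(Y)|\,|u(Z)|\,|\varphi(X)|$. Adding the three cyclic versions of (4) gives, for every $P$-integrable $\varphi$,
$$
\mathbb E\int\varphi\,dM_{XYZ}=3\kappa\int\varphi\,dP.\tag{5}
$$
For $y\ne\mu$, the function $D(y,\cdot)$ is a polynomial of degree two, so it has at most two roots. By our assumption on $P$, it follows that $D(Y,Z)\ne0$ with positive probability. Since $\theta$ and $D$ have the same sign, $\kappa>0$.

*Step 3: choose a triple.* Subtract a constant from $\varphi$ so that $\int\varphi\,dP=0$. Applied to the constant $1$, identity (5) shows that the event $\{M_{XYZ}\ne0\}$ has positive probability. The variable $\int\varphi\,dM_{XYZ}$ vanishes off this event and has mean zero by (5), so it cannot be negative throughout the event. Choose a triple with $M_{xyz}\ne0$ and $\int\varphi\,dM_{xyz}\ge0$, and normalize $M_{xyz}$ to obtain $Q$. ∎

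To interpret (2), note that for points in general position $w/2\pi$ is the winding number about the origin of the triangle with vertices $u(x),u(y),u(z)$. The formula keeps the triangles that contain the origin and weights their vertices in proportion to the origin's barycentric coordinates.

The two lemmas now give the theorem.

*Proof of Theorem 1.* Apply Lemma 1, and then Lemma 2 with $\varphi=H$. For every feasible $f$ we obtain a feasible
$$
g(x)=\nu\sum_{i=1}^3p_i\,(y_i-x)_+,\qquad \sum_{i=1}^3p_i\delta_{y_i}\in\mathcal M,\tag{6}
$$
with $J(g)\ge J(f)$. The largest atom is at least $\mu>0$. Adding points of zero mass at $0$ if needed, we may therefore arrange that $0\le y_1\le y_2<y_3$ and $p_3>0$. Then $g\in\mathcal{PL}_3^+$, and its last slope is $d_3=-\nu p_3$. Since $p_3y_3^2\le\sigma$,
$$
0<|d_3|\le 2\beta/y_3^2.\tag{7}
$$

If (1) has an optimal solution $f$, the corresponding $g$ is also optimal. This is case 1.

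Otherwise, take a maximizing sequence and replace each term as above. This gives a maximizing sequence $f^{(k)}$ of the form (6). If $y_3^{(k)}$ had a bounded subsequence, the three points and three weights would converge along a further subsequence. By continuity of $t$, $t^2$ and $H(t)$, the limit would be a measure $Q\in\mathcal M$ with $\nu\int H\,dQ=Z^*$. Then $f_Q$ would be optimal, a contradiction.

Hence $y_3^{(k)}\to\infty$, and (7) gives $|d_3^{(k)}|\to0$. Passing to a subsequence makes both limits monotone. This is case 2. ∎

The following fact concerns the sharpness of the statement and is not used in its proof.

**Proposition 1.** *There is a feasible instance of (1), with bounded continuous $h$, that has no optimal solution and no maximizing sequence in $\mathcal{PL}_2^+$.*

*Proof of Proposition 1.* The Appendix constructs an objective that forces two kinks to stay bounded while a third escapes to infinity. ∎

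Three pieces are thus necessary. Also, a member of $\mathcal{PL}_3^+$ with $d_3\ge0$ has a degenerate or identically zero last segment, and so lies in $\mathcal{PL}_2^+$. The slopes in case 2 therefore cannot in general approach zero from above.

## 5. Formulation and Results with Estimated Parameters

When the parameters come from data, Lam and Mottet use the constraints
$$
\underline\beta\le\int_a^\infty f(x)\,dx\le\overline\beta,\qquad
\underline\eta\le f(a)=f(a+)\le\overline\eta,\qquad
f'_+(a)\ge-\overline\nu,\tag{8}
$$
where all five constants are positive. The function $f$ is still convex and non-negative.

**Theorem 2** (Lam and Mottet 2017, Theorem 5). *Theorem 1 also holds for the maximization of $J$ under these constraints.*

*Proof of Theorem 2.* Take $a=0$. Each feasible $f$ is feasible for (1) with $\nu=\overline\nu$ and with its own values of $\eta$ and $\beta$. The replacement (6) preserves those values, and (7) holds with $\overline\beta$ in place of $\beta$. The intervals in (8) are closed, so the limit in the compactness step is again feasible. The rest of the proof of Theorem 1 is unchanged. ∎

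## 6. Conclusion

The light-tail and heavy-tail dichotomy follows from the triangular representation, the averaging identity (5), and the Bolzano–Weierstrass theorem. The identity also explains why the number of pieces does not depend on the objective. Applied to $\varphi(t)=(t-x)_+$, it writes a feasible density as an explicit mixture of feasible three-piece densities, and this mixture does not involve $h$.

The use of angles relies on there being two moment constraints, whereas the Richter–Rogosinski theorem allows any finite number. We have not revisited the two-piece refinement or the algorithms that Lam and Mottet give for quasi-concave objectives.

## References

Bayer C, Teichmann J (2006) The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134:3035–3040.

Domansky V (2011) Symmetric representations of distributions over $\mathbb R^2$ by distributions with not more than three-point supports. arXiv:1103.0174.

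Henrion D, Kružík M, Weis S (2026) Extreme points and faces in the moment problem. arXiv:2606.21391.

Lam H, Mottet C (2017) Tail analysis without parametric models: A worst-case perspective. *Oper. Res.* 65:1696–1711. arXiv:1507.03293.

Mottet C, Lam H (2017) On optimization over tail distributions. arXiv:1711.00573.

Popescu I (2005) A semidefinite programming approach to optimal-moment bounds for convex classes of distributions. *Math. Oper. Res.* 30:632–657.

Richter H (1957) Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Dtsch. Ges. Versicherungsmath.* 3:147–162.

Rockafellar RT (1970) *Convex Analysis*. Princeton University Press.

Rogosinski WW (1958) Moments of non-negative mass. *Proc. Roy. Soc. London Ser. A* 245:1–27.

Tian Y, Zeng B (2026) A primal perspective on distributionally robust optimization: An investigation on modeling and solution strategies. arXiv:2608.04123.

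von Weizsäcker H, Winkler G (1979) Integral representation in the set of solutions of a generalized moment problem. *Math. Ann.* 246:23–32.

Williamson RE (1956) Multiply monotone functions and their Laplace transforms. *Duke Math. J.* 23:189–207.

Winkler G (1988) Extreme points of moment sets. *Math. Oper. Res.* 13:581–587.

## Appendix: Proofs for Section 4

We use one textbook fact. A finite convex function $f$ on $\mathbb R$ has a non-decreasing, right-continuous right derivative, and $f(y)-f(x)=\int_x^yf'_+(t)\,dt$ (Rockafellar 1970, Theorem 24.1 and Corollary 24.2.1). This applies to a feasible $f$ once it is extended by $\eta-\nu x$ for $x<0$.

*Proof of Lemma 1.* Let $f$ be feasible. A convex function that increases somewhere tends to infinity, so integrability forces $f$ to be non-increasing with limit $0$. Hence $-\nu\le f'_+\le0$ and $f(x)=-\int_x^\infty f'_+(t)\,dt$. Since $f'_+$ is monotone and this integral converges, $f'_+(t)\to0$. Thus $-f'_+(t)/\nu=\mathbb P(X>t)$ for $t\ge0$, for some random variable $X\ge0$, and
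$$
f(x)=\nu\int_x^\infty\mathbb P(X>t)\,dt=\nu\,\mathbb E(X-x)_+ .
$$

Conversely, for any integrable $X\ge0$ this formula defines a convex, non-negative, $\nu$-Lipschitz function. It satisfies
$$
f(0)=\nu\,\mathbb EX,\qquad \int_0^\infty f(x)\,dx=\frac\nu2\,\mathbb EX^2,
$$
the second by Tonelli's theorem. So it is feasible exactly when the law of $X$ belongs to $\mathcal M$. In that case, since $h$ is bounded, Fubini's theorem gives
$$
J(f)=\nu\,\mathbb E\int_0^\infty h(x)(X-x)_+\,dx=\nu\,\mathbb EH(X).\qquad∎
$$

*Proof of Proposition 1.* Take $a=0$, $\nu=1$, $\eta=2$ and $\beta=3$. Then $\mu=2$ and $\sigma=6$, so every $P\in\mathcal M$ satisfies
$$
\mathbb E\,(X-1)(X-3)=1.\tag{9}
$$
Let
$$
\psi(t)=\frac{(t-1)^2(t-3)^2}{1+t^4},\qquad h=-\psi''.
$$
Both functions are bounded and continuous. By Lemma 1, $J(f_P)=C-\mathbb E\psi(X)$, where $C=\psi(0)+2\psi'(0)$.

For $k\ge4$, the measure with masses
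$$
\frac{k}{2(k-1)},\qquad \frac{k-4}{2(k-3)},\qquad \frac1{(k-1)(k-3)}
$$
at $1$, $3$ and $k$ belongs to $\mathcal M$. Along these measures $\mathbb E\psi(X)\to0$, so $Z^*=C$. Attainment would require $X\in\{1,3\}$ almost surely, which contradicts (9).

Suppose that a maximizing sequence lay in $\mathcal{PL}_2^+$. Since $\mathbb P(X>t)=-f'_+(t)$, its mixing measures would be supported on sets $\{0,s_k,t_k\}$ with $s_k\le t_k$. The function $\psi$ is bounded away from zero outside any neighborhood of $\{1,3\}$, so the mass outside that neighborhood tends to zero. By the Cauchy–Schwarz inequality and $\mathbb EX^2=6$, the contribution of this mass to the mean also tends to zero.

As the mean is $2$, every small neighborhood of $1$ and every small neighborhood of $3$ must eventually carry mass. Hence $s_k\to1$, $t_k\to3$, and the mass at $0$ tends to zero. The left side of (9) then tends to zero, a contradiction. ∎
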